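# Additive quantile regression in ultra-high dimension with arbitrarily dependent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a sparse additive conditional quantile can be predicted when nothing is assumed about the distribution of the covariates on $[0,1]^p$. Suppose that $q$ components are active, that each lies in a fixed Hölder ball of order $r$, and that the conditional error density is bounded above and below near zero. No moments are required. For $r\neq 1/2$ and all $n,p,q$, the minimax mean squared error of conditional coverage is of order
$$\min\Big\{1,\;q^{\max\{1,\,2/(2r+1)\}}\,n^{-2r/(2r+1)}+\frac{q\log(ep/q)}{n}\Big\}.$$
Thus no form of dependence worsens the rate when $r>1/2$, while duplicated covariates do worsen it when $r<1/2$. One estimator attains the rate without knowing the sparsity, the covariate distribution or the smoothness, up to the order of its splines. It is not computationally efficient. The proof converts any univariate approximation scheme into an additive one whose errors do not reinforce each other. The same idea shows that additive splines with random numbers of knots have a better worst-case balance of bias and dimension than any fixed choice of knots. For $r>1/2$ and $p\ge 2q^2$, in the range where the coverage error can be small, we also find the rates for check loss and squared error up to logarithms of $n$. There the term $q\log p/n$ becomes $q^{3/2}\log p/n$ and $q^2\log p/n$, respectively.

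**Keywords:** Quantile Regression; Additive Models; Concurvity; Minimax Rate; Splines.

## 1. Introduction

Let $\{y_i,\mathbf z_i\}_{i=1}^n$ be independent copies of $(y,\mathbf z)$, where $y\in\mathbb R$ and $\mathbf z\in[0,1]^p$ has distribution $P$. For a fixed $\tau\in(0,1)$, write $g_0(\mathbf z)$ for the $\tau$th conditional quantile of $y$. The sparse additive model is
$$g_0(\mathbf z)=\sum_{j\in S_0}g_{0j}(z_j),\qquad |S_0|\le q, \tag{1}$$
where $S_0$ is unknown and the intercept is absorbed in a component. We allow every $P$. Covariates may be functions of one another, so the components need not be identifiable. Their sum always is, and it is our target.

Sherwood and Maidman (2022) fit (1) by B-splines with $k$ knots per covariate. When $S_0$ is known, they bound the in-sample squared error by
$$O_P\big(qk/n+q^2k^{-2r}\big). \tag{2}$$
They assume $r>3$, a joint density bounded away from zero and infinity, and $q=o(\log n)$. The last restriction comes from an inequality of Stone (1985), whose constant deteriorates exponentially in $q$. The best $k$ in (2) gives $q^{1+1/(2r+1)}n^{-2r/(2r+1)}$, which exceeds the sum of $q$ univariate rates. The excess reflects the possibility that $q$ approximation errors all point in the same direction, as they can under dependence. We ask whether this price is unavoidable, and whether any condition on the covariates is needed.

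Raskutti et al. (2012) established the rate $qn^{-2r/(2r+1)}+q\log(p/q)/n$ for mean regression with independent covariates. Related bounds hold under incoherence or compatibility conditions, both for means (Koltchinskii and Yuan, 2010; Tan and Zhang, 2019) and for quantiles (Kato, 2011; Lv et al., 2018). Without compatibility, the bound of Tan and Zhang (2019) decreases only as $\sqrt{\log p/n}$. Sadhanala and Tibshirani (2019) and Zhang et al. (2023) study additive trend filtering in growing dimension, without sparsity. Ferrere et al. (2026) obtain minimax rates for dependent covariates whose joint density is bounded uniformly in the dimension. They name that bound as their main limitation and do not cover sparse models.

The closest result is due to Suzuki (2012). He obtains the sum of the univariate rates, plus the selection term, with no condition on the design. His result concerns in-sample mean regression with light-tailed errors and components in prescribed reproducing kernel Hilbert spaces. For Gaussian observations at fixed points, related facts are the sparse oracle inequalities of Rigollet and Tsybakov (2011) and the subadditivity of minimax regret under sums of sets (Mourtada, 2023). Our results concern new observations from an arbitrary distribution. They need neither moments nor Hilbert structure, and they adapt to the smoothness of each component. They also show where the sum of univariate rates ceases to be attainable, namely for rough components and for unbounded losses.

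The main step is an approximation argument. Instead of discarding the fine detail of every component, we keep it for a random few and inflate it so that the approximation stays unbiased. The errors of different components are then uncorrelated at every point $\mathbf z$, and $P$ plays no role. This combines Maurey's sampling argument (Pisier, 1981) with the allocation used in multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015). Our three cases $r>1/2$, $r=1/2$ and $r<1/2$ parallel the three cases in Giles's complexity theorem. To pass from approximation to estimation we use bounded sign tests, combined as in the $\rho$-estimators of Baraud et al. (2017).

Section 2 treats spline approximation when the active covariates are known. Section 3 presents the estimator and the minimax rate. Section 4 covers check loss and squared error, and Section 5 concludes. Proofs are in the Appendix.

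## 2. Oracle Model

**Definition 1** *Write $r=r'+v$, with $r'\ge0$ an integer and $v\in(0,1]$. The class $\mathcal H_r(L)$ consists of the functions $h$ on $[0,1]$ with $|h|\le L$ and $|h^{(r')}(x)-h^{(r')}(x')|\le L|x-x'|^v$ for all $x,x'$.*

**Definition 2** *The class $\mathcal G_r(q,L)$ consists of the functions of the form (1) whose components belong to $\mathcal H_r(L)$.*

Fix a degree $m\ge1$. Let $\mathcal S_l$ be the space of splines of degree $m$ on $2^l$ equal subintervals. These spaces are nested. The B-splines $B_{ls}$, $1\le s\le 2^l+m$, are nonnegative and sum to one. We use two standard facts (Schumaker, 1981), with constants depending only on $m$. First, for $h\in\mathcal H_r(L)$ and $r\le m+1$ there are $h_l\in\mathcal S_l$ with
$$\|h-h_l\|_\infty\le CL2^{-lr}. \tag{3}$$
Second, the B-spline coefficients of a spline are bounded by $C$ times its supremum norm.

In this section $p=q$. A choice of knots for each covariate defines a space $V$ of additive splines. The two terms of (2) correspond to those of
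$$\mathcal E(V,g,P)=\frac{\dim_PV}{n}+\inf_{v\in V}\|g-v\|_{L_2(P)}^2,$$
where $\dim_P V$ is the dimension of $V$ as a subspace of $L_2(P)$.

**Theorem 3** *Let $1/2<r\le m+1$.*

*(a) For every fixed choice of the numbers and positions of the knots, there are a distribution $P$ with uniform marginals and $g\in\mathcal G_r(q,L)$ such that*
$$\mathcal E(V,g,P)\ge c\,q^{1+1/(2r+1)}n^{-2r/(2r+1)}.$$

*(b) Fix $\beta\in(1,2r)$. Let $G_1,\dots,G_q$ be independent integer variables with $\Pr(G_j\ge i)=2^{-i\beta}$ for $i\ge0$. Use the space $\mathcal S_{l_0+G_j}$ for covariate $j$, where $2^{l_0}\asymp n^{1/(2r+1)}$. Then, for every $P$ and every $g\in\mathcal G_r(q,L)$,*
$$E\,\mathcal E(V,g,P)\le C\,q\,n^{-2r/(2r+1)}.$$

*The constants depend only on $m,r,L,\beta$.*

By part (a), the balance in (2) cannot be improved with fixed knots when only the marginal densities are controlled. Part (b) removes the extra factor. For $r>1$ it is enough to double the knots of a random quarter of the covariates, double them again for a quarter of those, and so on.

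Part (b) applies in particular when $P$ is an empirical distribution. Hence, in mean regression with uncorrelated errors of bounded variance, ordinary least squares on this random space has expected in-sample error $O(qn^{-2r/(2r+1)})$ for every fixed design.

## 3. Variable Selection

Now $S_0$ is unknown and $p$ is arbitrary. Let $F(\cdot\mid\mathbf z)$ be the conditional distribution function of $\epsilon=y-g_0(\mathbf z)$.

**Condition 1** *(Condition on the error) There are constants $c_f,C_f>0$ such that, for all $t$ and $\mathbf z$,*
$$c_f\min(|t|,1)\le|F(t\mid\mathbf z)-\tau|\le C_f|t|.$$

**Condition 2** *(Condition on the quantile function) $g_0\in\mathcal G_r(q,L)$.*

Condition 1 holds if the conditional densities are uniformly bounded above and below in a neighborhood of zero. It permits arbitrary tails and heteroscedasticity in all $p$ covariates. Define the pseudometric $d$ by
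$$d^2(g,h)=\int\min\{(g-h)^2,1\}\,dP.$$
Under Condition 1, $d^2(g,g_0)$ is within constant factors of the mean squared error of conditional coverage,
$$\int\big[\Pr\{y\le g(\mathbf z)\mid\mathbf z\}-\tau\big]^2dP(\mathbf z).$$
If $g$ and $g_0$ are bounded by a constant, it is also equivalent to their squared $L_2(P)$ distance.

The estimator is built from a collection of univariate functions.

**Definition 4** *A code is a countable family $\mathcal D$ of measurable functions on $[0,1]$, with lengths $\ell(f)$ satisfying $\sum_{f\in\mathcal D}e^{-\ell(f)}\le1$. It contains the zero function, with $\ell(0)\le1$.*

A *term* is a function $2^i(f-f')$, with $f,f'\in\mathcal D$ and an integer $i\ge0$. Its length is $i+2+\ell(f)+\ell(f')$. A *candidate* $g$ consists of a set $S\subset\{1,\dots,p\}$ and a nonempty finite list of terms in $z_j$ for each $j\in S$. We identify $g$ with the sum of its terms and put
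$$\Lambda(g)=1+|S|+\log\binom p{|S|}+\text{total length of its terms}.$$
Let $\mathcal C$ be the set of candidates. The sum of $e^{-\text{length}}$ is below $1/2$ over terms, and hence below one over nonempty lists. Therefore $\sum_{g\in\mathcal C}e^{-\Lambda(g)}\le1$.

Two candidates are compared by a sign test at their midpoint. With $\chi(u)=\max\{-1,\min(u,1)\}$, set
$$T(g,h)=\sum_{i=1}^n\chi\{g(\mathbf z_i)-h(\mathbf z_i)\}\Big[I\Big\{y_i\le\frac{g(\mathbf z_i)+h(\mathbf z_i)}2\Big\}-\tau\Big]. \tag{4}$$
Large values favor $h$ over $g$. With $A=16/c_f$, the objective function is
$$Q(g)=A\Lambda(g)+\sup_{h\in\mathcal C}\{T(g,h)-A\Lambda(h)\}. \tag{5}$$
It is finite and nonnegative. Let $\hat g$ be the first candidate, in a fixed enumeration, with $Q(\hat g)<\inf Q+1$, and let $\hat S$ be its set of covariates.

The next theorem does not assume that $g_0$ is additive. Take any $g=\sum_{j\in S}g_j(z_j)$ with $|S|=q\ge1$, and let $P_j$ be the law of $z_j$. Let $e_{j0}\ge e_{j1}\ge\cdots$ satisfy
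$$\min\{\|g_j-f\|_{L_2(P_j)}:f\in\mathcal D,\ \ell(f)\le2^l\}\le e_{jl}. \tag{6}$$
For any integers $J_j\ge0$ and any $N>0$, define
$$\Omega(N)=\frac qN+\sum_{j\in S}\sum_{0\le l<J_j}\min\Big\{\frac{2^l}N,\;e_{jl}\sqrt{\frac{2^l}N}\Big\}+\Big(\sum_{j\in S}e_{jJ_j}\Big)^2. \tag{7}$$

**Theorem 5** *Assume Condition 1. For every code, every $P$ and every $x>0$, with probability at least $1-e^{-x}$,*
$$d^2(\hat g,g_0)+\frac{\Lambda(\hat g)}n\le C\Big\{d^2(g,g_0)+\Omega(n)+\frac{q\log(ep/q)+x}n\Big\},$$
*where $C$ depends only on $c_f$ and $C_f$.*

The quantity $\Omega(n)$ involves only univariate approximation errors. The next lemma supplies one code for all Hölder classes of order at most $m+1$.

**Lemma 6** *There is a code, depending only on $m$, with the following property. For $0<r\le m+1$, $h\in\mathcal H_r(L)$ and $l\ge0$, some $f$ with $\ell(f)\le2^l$ satisfies $\|h-f\|_\infty\le C2^{-lr}$. The constant depends only on $m$ and $L$.*

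**Corollary 7** *Use the code of Lemma 6. Assume Condition 1 and (1), with $|S_0|=q$, $g_{0j}\in\mathcal H_{r_j}(L)$ and $1/2<r_*\le r_j\le m+1$. For every $P$, with probability at least $1-e^{-x}$,*
$$d^2(\hat g,g_0)\le\varepsilon^2:=C\Big\{\sum_{j\in S_0}n^{-2r_j/(2r_j+1)}+\frac{q\log(ep/q)+x}n\Big\}.$$
*On the same event, $\hat S$ contains each $j$ for which all functions not involving $z_j$ are at distance more than $\varepsilon$ from $g_0$. If also $\log(ep/q)\ge n^{1/(2r_*+1)}$ and $x\le q\log(ep/q)$, then $|\hat S|\le Cq$. The constants depend only on $r_*,m,L,c_f,C_f$.*

Other classes need only another code. Suppose that, for each $k\ge1$, the $i$th class in a countable family has a net of at most $e^k$ functions with radius $O(k^{-r_i})$. Giving these functions length $2k+i$, and adding zero, produces a code with $e_{jl}=O(2^{-lr_i})$. For example, bounded functions whose $(r-1)$th derivative has bounded variation have such nets in $L_2[0,1]$ (Birman and Solomjak, 1967). The same rate therefore holds for these locally irregular components when the marginal densities are uniformly bounded above. Such adaptivity is among the directions proposed by Sherwood and Maidman (2022).

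For $0\le\alpha\le2$ let $\mathcal L_\alpha(u)=\min(u^2,|u|^\alpha)$, and define
$$R_\alpha=\inf_{\check g}\ \sup\ E\int\mathcal L_\alpha(\check g-g_0)\,dP.$$
The infimum is over all estimators. The supremum is over all laws of $(y,\mathbf z)$ satisfying Conditions 1 and 2. Thus $R_0$ is the minimax risk for $d^2$. We take $c_f$ small enough and $C_f$ large enough that Condition 1 admits the unit-variance normal error with $\tau$th quantile zero.

**Theorem 8** *Let $r>0$ and $r\ne1/2$. For all $n\ge1$ and $1\le q\le p$,*
$$R_0\asymp\min\Big\{1,\;q^{\max\{1,\,2/(2r+1)\}}n^{-2r/(2r+1)}+\frac{q\log(ep/q)}n\Big\}, \tag{8}$$
*with constants free of $n,p,q$. The estimator $\hat g$, with the code of Lemma 6 and $m+1\ge r$, attains this rate. The lower bound holds even if $P$ is known and has uniform marginals.*

*For $r=1/2$ the lower bound holds as stated, and the upper bound holds with $qn^{-1/2}$ multiplied by $\log(2q)$. If the covariates are required to be independent, then for every $r>0$ the rate is (8) with the exponent $\max\{1,2/(2r+1)\}$ replaced by one.*

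For $r>1/2$, uniform consistency over all covariate distributions is therefore possible exactly when $q=o(n^{2r/(2r+1)})$ and $q\log(ep/q)=o(n)$. These conditions are already necessary for independent covariates.

## 4. Check Loss and Squared Error

Sherwood and Maidman (2022) assess predictions by coverage, check loss and squared error. The conditional excess check loss of a prediction with error $u$ is $\int_0^u\{F(t\mid\mathbf z)-\tau\}\,dt$, which is of order $\mathcal L_1(u)$ under Condition 1. Squared error is $\mathcal L_2$. Under arbitrary dependence the three criteria have different rates.

**Theorem 9** *Let $r>1/2$ and $0<\alpha\le2$. Suppose that $n\ge2$, $p\ge2q^2$, $q\le n^{2r/(2r+1)}$ and $q\log p\le n$. Put*
$$\Psi_\alpha=qn^{-2r/(2r+1)}+\frac{q^{1+\alpha/2}\log p}n.$$
*Then, with constants free of $n,p,q$,*
$$\frac{c\,\Psi_\alpha}{\log n}\le R_\alpha\le C\,\Psi_\alpha\log^2n.$$

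The additional cost comes from rare covariate values at which the error is of order $\sqrt q$. It is present even with normal errors and linear components.

For example, let $r\ge1$, $q\asymp n^\theta$, $p\ge 2q^2$ and $\log p=n^{o(1)}$. The threshold for consistency is $\theta=2r/(2r+1)$ for coverage, $\theta=2/3$ for check loss and $\theta=1/2$ for squared error.

## 5. Conclusions

For components of smoothness above $1/2$, a sparse additive quantile model attains the same rate of conditional coverage under arbitrary dependence as under independence. Dependence does raise the rate for rougher components, and it adds a term for losses that magnify rare large errors.

Logarithmic gaps remain at $r=1/2$ and in Theorem 9. The estimator needs a lower bound for $c_f$, and we give no efficient way to minimize (5). Even in sparse linear regression, there is complexity-theoretic evidence that efficient sparse estimators need conditions on the design (Zhang et al., 2014). Finding the weakest such condition for additive quantile models is a natural next problem.

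## 6. Appendix

The positive constants $c$ and $C$ may change between occurrences. They never depend on $n,p,q$ or $P$.

Fix a nonzero infinitely differentiable function $\varphi$, supported inside $(0,1)$ and orthogonal to polynomials of degree at most $m$. The $(m+1)$th derivative of a smooth bump will do. For $|\omega_s|\le1$ and sufficiently small $c$,
$$x\mapsto\gamma\sum_{s=1}^k\omega_s\varphi(kx-s+1)\quad\text{belongs to }\mathcal H_r(L)\text{ when }0\le\gamma\le ck^{-r}. \tag{9}$$
Indeed, its $r'$th derivative is bounded by $C\gamma k^{r'}$ and has Lipschitz constant at most $C\gamma k^{r'+1}$.

### 6.1 Proof of Theorem 3

**Proof** (a) Let $k_j$ be the number of subintervals for covariate $j$, and relabel so that $k_1\le\dots\le k_q$. Put $q'=\lceil q/2\rceil$ and $k=k_{q'}$. Divide $[0,1]$ into $2k$ equal cells. For each $j\le q'$, choose $k$ cells whose interiors contain no knot of covariate $j$. Let $U_j$ permute the cells by translations and send the first $k$ cells to the chosen ones.

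Take $x$ uniform on $[0,1]$ and set $z_j=U_j(x)$ for $j\le q'$. Let the other covariates be uniform and independent of each other and of $x$. All marginals are uniform. Since $z_{q'},\dots,z_q$ are independent,
$$\dim_PV\ge\sum_{j\ge q'}(k_j+m-1)\ge qk/2.$$

For $j\le q'$, let $g_j$ consist of a rescaled copy of $\gamma\varphi$ on each chosen cell, with $\gamma=c(2k)^{-r}$. Let the other components vanish. By (9), $g\in\mathcal G_r(q,L)$, and
$$g(\mathbf z)=q'\gamma\sum_{s=1}^k\varphi(2kx-s+1).$$
On each of the first $k$ cells, every spline in $z_j$ with $j\le q'$ is a polynomial of degree at most $m$ in $x$. So $g$ is orthogonal to these splines. It is orthogonal to the others because it has mean zero and is independent of them. Hence
$$\mathcal E(V,g,P)\ge\frac{qk}{2n}+cq^2k^{-2r}.$$
Minimizing over $k>0$ proves (a).

(b) Let $h_{jl}$ approximate $g_j$ as in (3), and define
$$\tilde g_j=h_{j,l_0}+\sum_{i\ge1}2^{i\beta}I(G_j\ge i)\,(h_{j,l_0+i}-h_{j,l_0+i-1})\in\mathcal S_{l_0+G_j}.$$
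The series of expectations converges absolutely and telescopes, so $E\tilde g_j(x)=g_j(x)$. By Minkowski's inequality and $\beta<2r$,
$$\{\operatorname{Var}\tilde g_j(x)\}^{1/2}\le C\sum_{i\ge1}2^{i\beta/2}2^{-(l_0+i)r}\le C2^{-l_0r}.$$
The $\tilde g_j$ are independent. Thus $E\{\sum_j\tilde g_j(z_j)-g(\mathbf z)\}^2\le Cq2^{-2l_0r}$ at every $\mathbf z$, and we may integrate with respect to $P$. Finally, $\beta>1$ gives $E\dim_PV\le\sum_jE(2^{l_0+G_j}+m)\le Cq2^{l_0}$. ■

### 6.2 Proof of Theorem 5

The first lemma also covers a second test function, which is needed for Theorem 9. We consider the pairs
$$\chi(u)=\max\{-1,\min(u,1)\},\qquad b(e)=C_1\min(e^2,1), \tag{10}$$
and, for $t\ge1$,
$$\chi(u)=\operatorname{sign}(u)I(|u|>t),\qquad b(e)=2I(|e|>t/4). \tag{11}$$
Here $C_1$ is a sufficiently large constant depending on $C_f$.

**Lemma 10** *Assume Condition 1. Let $\mathcal C$ be any countable family with $\sum_{g\in\mathcal C}e^{-\Lambda(g)}\le1$. Define $\hat g$ through (4) and (5), using (10) or (11). For every fixed $\bar g\in\mathcal C$, with probability at least $1-e^{-x}$,*
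$$\int\chi^2(\hat g-\bar g)\,dP+\frac{\Lambda(\hat g)}n\le C\Big\{\int b(\bar g-g_0)\,dP+\frac{\Lambda(\bar g)+x+1}n\Big\},$$
*where $C$ depends only on $c_f$.*

**Proof** Put $\lambda=c_f/8$, so that $\lambda\le1$ and $A=2/\lambda$. We first show that, for all $u,e,\mathbf z$,
$$\chi(u)\{F(e+u/2\mid\mathbf z)-\tau\}\ge2\lambda\chi^2(u)-b(e). \tag{12}$$
If $|u|\ge4|e|$, then $e+u/2$ has the sign of $u$ and absolute value at least $|u|/4$. The left side is then at least $c_f|\chi(u)|\min(|u|/4,1)$. This is at least $2\lambda\chi^2(u)$ for both choices of $\chi$.

Suppose instead that $|u|<4|e|$. Under (10), both $|\chi(u)|$ and $|F(e+u/2\mid\mathbf z)-\tau|$ are at most a constant times $\min(|e|,1)$, which gives (12). Under (11), either $\chi(u)=0$, or $|e|>t/4$ and $b(e)=2$. In both cases (12) holds.

Write $D(g)=\int\chi^2(g-\bar g)\,dP$ and $B=\int b(\bar g-g_0)\,dP$. Apply (12) with $u=g-\bar g$ and $e=\bar g-g_0$. A summand $X$ of $T(g,\bar g)$ then satisfies
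$$|X|\le1,\qquad EX^2\le D(g),\qquad EX\ge2\lambda D(g)-B.$$
Since $e^{-v}\le1-v+v^2$ for $|v|\le1$, we get $Ee^{-\lambda X}\le\exp\{-\lambda^2D(g)+\lambda B\}$. By Markov's inequality and a union bound, with probability at least $1-e^{-x}$,
$$T(g,\bar g)\ge n\lambda D(g)-nB-\frac{\Lambda(g)+x}\lambda\qquad\text{for all }g\in\mathcal C.$$
On this event, the identity $T(\bar g,h)=-T(h,\bar g)$ gives
$$Q(\bar g)\le A\Lambda(\bar g)+nB+x/\lambda.$$
Taking $h=\bar g$ in (5) gives
$$Q(\hat g)\ge n\lambda D(\hat g)+\Lambda(\hat g)/\lambda-nB-x/\lambda-A\Lambda(\bar g).$$
The result follows from $Q(\hat g)\le Q(\bar g)+1$. ■

The second lemma is the approximation step.

**Lemma 11** *In the setting of (6) and (7), for each $N>0$ there is a random candidate $\tilde g$, with covariate set $S$, such that*
$$E\|\tilde g-g\|^2_{L_2(P)}\le C\Omega(N)$$
*and the expected total length of its terms is at most $CN\Omega(N)$. The constant is absolute. If (6) holds in the supremum norm, then at every $\mathbf z$,*
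$$E\{\tilde g(\mathbf z)-g(\mathbf z)\}^2\le C\Omega(N),\qquad|E\tilde g(\mathbf z)-g(\mathbf z)|\le\sum_{j\in S}e_{jJ_j}.$$

**Proof** Only finitely many code elements have length at most $2^l$, so some $f_{jl}$ attains the minimum in (6). Put $u_{jl}=f_{j,l+1}-f_{jl}$, whose norm is at most $2e_{jl}$. Let
$$x_{jl}=\min\{1,\;e_{jl}\sqrt{N/2^l}\}.$$
The $(j,l)$ summand in (7) equals $2^lx_{jl}/N$.

Let $i_{jl}$ be the largest integer in $[0,2^l]$ for which $\pi_{jl}:=2^{-i_{jl}}\ge x_{jl}$. Then
$$x_{jl}\le\pi_{jl}\le2x_{jl}+2^{-2^l}.$$
Take independent Bernoulli variables $\xi_{jl}$ with means $\pi_{jl}$, and define
$$\tilde g(\mathbf z)=\sum_{j\in S}\Big\{f_{j0}(z_j)+\sum_{l<J_j}\frac{\xi_{jl}}{\pi_{jl}}u_{jl}(z_j)\Big\}.$$
Terms with $\xi_{jl}=0$ are left out of the lists. The mean of $\tilde g$ is $\sum_jf_{jJ_j}$. By independence, at every $\mathbf z$,
$$E\{\tilde g(\mathbf z)-g(\mathbf z)\}^2=\sum_{j}\sum_{l<J_j}(\pi_{jl}^{-1}-1)u_{jl}^2(z_j)+\Big[\sum_j\{f_{jJ_j}(z_j)-g_j(z_j)\}\Big]^2. \tag{13}$$
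The $(j,l)$ variance term vanishes if $x_{jl}=1$, and integrates to zero if $x_{jl}=0$. Otherwise its integral is at most $4e_{jl}^2/x_{jl}=4\cdot2^lx_{jl}/N$. The last term of (13) integrates to at most $(\sum_je_{jJ_j})^2$, by the triangle inequality. The same bounds hold pointwise in the supremum norm case.

The term $f_{j0}-0$ has length at most $4$. The term $2^{i_{jl}}u_{jl}$ has length at most $6\cdot2^l$. Hence the expected total length is at most
$$4q+6\sum_{j}\sum_{l<J_j}2^l\big(2x_{jl}+2^{-2^l}\big)\le CN\Omega(N).\qquad\blacksquare$$

**Proof of Theorem 5** Apply Lemma 10 with (10), and use the triangle inequality for $d$. For each $\bar g\in\mathcal C$, with probability at least $1-e^{-x}$,
$$d^2(\hat g,g_0)+\frac{\Lambda(\hat g)}n\le C\Big\{d^2(\bar g,g_0)+\frac{\Lambda(\bar g)+x}n\Big\}. \tag{14}$$
We have $1+q+\log\binom pq\le3q\log(ep/q)$. So by Lemma 11 with $N=n$, some realization $\bar g$ of $\tilde g$ satisfies
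$$\|\bar g-g\|^2_{L_2(P)}+\frac{\Lambda(\bar g)}n\le C\Big\{\Omega(n)+\frac{q\log(ep/q)}n\Big\}.$$
Insert it in (14) and use $d(\bar g,g_0)\le\|\bar g-g\|_{L_2(P)}+d(g,g_0)$. ■

### 6.3 Proofs of Lemma 6 and Corollary 7

**Proof of Lemma 6** Give the zero function length one. For integers $J,K\ge0$ and integer arrays $(\nu_{ls})$, include
$$f=2^{-K}\sum_{l=0}^J2^{l-J}\sum_s\nu_{ls}B_{ls},\qquad\ell(f)=2+J+K+\sum_{l,s}\{1+2\log(1+|\nu_{ls}|)\}.$$
Because $\sum_{\nu\in\mathbb Z}e^{-1}(1+|\nu|)^{-2}<1$, the sum of $e^{-\ell(f)}$ is at most $e^{-1}+(e-1)^{-2}<1$.

Given $h\in\mathcal H_r(L)$, write $h_J=h_0+\sum_{l=1}^J(h_l-h_{l-1})$ with $h_l$ from (3). The B-spline coefficients at level $l$ are at most $C2^{-lr}$ in absolute value. Take $K=\lceil Jr\rceil$ and round these coefficients to multiples of $2^{-K+l-J}$. Since the B-splines sum to one, the resulting $f$ has $\|h-f\|_\infty\le C2^{-Jr}$.

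Also $|\nu_{ls}|\le C2^{(J-l)(r+1)}$, so
$$\ell(f)\le C\sum_{l=0}^J2^l(1+J-l)\le C_02^J.$$
For a prescribed length $2^l$, choose the largest $J\ge0$ with $C_02^J\le2^l$. If there is none, use $f=0$. ■

**Proof of Corollary 7** Take $e_{jl}=C2^{-lr_j}$ and $N\ge1$. In (7), use the first entry of the minimum when $2^l\le N^{1/(2r_j+1)}$, and the second otherwise. Since $r_j\ge r_*>1/2$, both parts are geometric sums dominated by their values at this cutoff. For sufficiently large $J_j$ the last term of (7) is negligible. Thus
$$\Omega(N)\le C\sum_{j\in S_0}N^{-2r_j/(2r_j+1)}. \tag{15}$$
Theorem 5 gives the error bound. The inclusion statement follows because $\hat g$ involves only the covariates in $\hat S$.

Under the additional assumptions, Theorem 5 also gives $\Lambda(\hat g)\le Cq\log(ep/q)$. Suppose that $|\hat S|=uq$ with $u\ge1$. Then
$$\Lambda(\hat g)\ge|\hat S|\log(ep/|\hat S|)\ge\frac{uq\log(ep/q)}{1+\log u}.$$
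Hence $u$ is bounded. ■

### 6.4 Proof of Theorem 8

**Proof** *Upper bounds.* Integrating over $x$ turns Theorem 5 and (14) into bounds in expectation, and $d^2\le1$ always. For $r>1/2$, apply (15).

For $r\le1/2$, take all $J_j=J$ with $2^J\asymp(q^2n)^{1/(2r+1)}$. If $r<1/2$, then
$$\Omega(n)\le\frac qn+Cqn^{-1/2}2^{J(1/2-r)}+Cq^22^{-2Jr}\le Cq^{2/(2r+1)}n^{-2r/(2r+1)}.$$
If $r=1/2$, the levels with $2^l\le\sqrt n$ contribute at most $Cqn^{-1/2}$ in total. Each of the remaining $O(\log 2q)$ levels contributes at most the same amount, as does the last term of (7).

Now let the covariates be independent and $r>0$. By Lemma 6, choose $f_j$ of length at most $Cn^{1/(2r+1)}$ with $\|g_{0j}-f_j\|_\infty\le Cn^{-r/(2r+1)}$. The variance of $\sum_j(g_{0j}-f_j)$ is at most $Cqn^{-2r/(2r+1)}$, and its mean is at most $Cq$ in absolute value. The code contains a constant within $1/n$ of this mean, of length at most $C\log(2qn)\le Cqn^{1/(2r+1)}$. Add this constant as one more term and apply (14).

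*Lower bounds.* Use independent unit-variance normal errors. The Kullback–Leibler divergence between the samples generated by $g$ and $g'$ is then $n\|g-g'\|^2_{L_2(P)}/2$.

We use Theorem 2.5 of Tsybakov (2009). If $M+1\ge3$ hypotheses are separated by $\delta$ in $d$, and their divergences are at most $(\log M)/16$, then the minimax risk is at least $c\delta^2$.

To verify separation, suppose that $\Delta$ is a sum of $K$ independent centered variables bounded by $C\sigma$, and that $E\Delta^2\ge cK\sigma^2$. Then $E\Delta^4\le CK^2\sigma^4$, and the Paley–Zygmund inequality gives
$$E\min(\Delta^2,1)\ge c\min(K\sigma^2,1). \tag{16}$$

Let $K\in\{1,q\}$ and $w=q/K$. Divide the first $q$ covariates into $K$ groups of size $w$. All covariates in group $i$ equal $x_i$. The $x_i$ and the remaining covariates are independent and uniform. Put $k=8\lceil(w^2n)^{1/(2r+1)}\rceil$ and $\gamma=c_0k^{-r}$. For $\omega\in\{0,1\}^{Kk}$ let
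$$g_\omega=w\gamma\sum_{i=1}^K\sum_{s=1}^k\omega_{is}\varphi(kx_i-s+1).$$
Sharing each inner sum equally among its $w$ covariates shows, by (9), that Condition 2 holds.

The Varshamov–Gilbert bound gives $M+1$ vectors $\omega$, with $M\ge2^{Kk/8}$, at mutual Hamming distance at least $Kk/8$. Their divergences are at most $CnKw^2\gamma^2\le Cc_0^2Kk$, which is small enough for small $c_0$. Their differences satisfy (16) with $\sigma=w\gamma$. Therefore
$$R_0\ge c\min\{1,\;Kw^{2/(2r+1)}n^{-2r/(2r+1)}\}.$$
The choice $K=q$ gives the factor $q$, with independent covariates. The choice $K=1$ gives the factor $q^{2/(2r+1)}$.

It remains to obtain the selection term. If $p<81q$, it is at most $Cq/n$ and is already covered. Otherwise, take independent uniform covariates and form $q$ disjoint groups of $W=\lfloor p/q\rfloor$ of them. A word in $\{1,\dots,W\}^q$ selects one covariate from each group. Associate with it the sum of $\gamma\varphi(z_j)$ over the selected covariates, where $\gamma^2=c_0\min(1,n^{-1}\log W)$.

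A maximal set of words at mutual Hamming distance above $q/2$ has at least $W^q/(2^qW^{q/2})\ge W^{q/4}\ge3$ elements. The divergences are at most $Cc_0q\log W$, and (16) holds with $K=q$ and $\sigma=\gamma$. For small $c_0$ this gives $R_0\ge c\min\{1,q\log(ep/q)/n\}$. ■

### 6.5 Proof of Theorem 9

**Proof** *Upper bound.* We build one estimator for each size of error and then combine them. Let $t$ range over $1,2,4,\dots,t_*$, where $t_*$ is the least power of two that is at least $\max(qL,1)$. For a large constant $C_2$ put
$$K(t)=\begin{cases}q(q/t^2)^{1/(2r)}+q\log p,&t^2<C_2q,\\ 1+(q^2/t^2)\log p,&t^2\ge C_2q.\end{cases}$$
We claim that there is a random candidate $\tilde g$ with
$$\sup_{\mathbf z}E\{\tilde g(\mathbf z)-g_0(\mathbf z)\}^2\le t^2/64,\qquad E\Lambda(\tilde g)\le CK(t). \tag{17}$$
For $t^2<C_2q$, use Lemma 11 and (15) with $N=\max\{1,(Cq/t^2)^{(2r+1)/(2r)}\}$ and $C$ large.

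For $t^2\ge C_2q$, apply Lemma 11 with $N=1$ independently to each component. This gives random lists $\tilde g_j$ whose expected lengths and pointwise second moments are bounded by a constant. Take the $J_j$ so large that the total bias is at most one. Let $\pi=2^{-i}$ be the least power of two that is at least $C_2q/t^2$. Keep each list independently with probability $\pi$, and multiply the retained terms by $2^i$.

The mean is unchanged. The mean squared error is at most $1+Cq/\pi$, which is at most $t^2/64$ for large $C_2$. The length of each term grows by $i\le C\log p$, and each retained covariate costs at most $1+\log p$. So $E\Lambda(\tilde g)\le1+C\pi q\log p$, proving (17).

Let $M$ be the least odd integer above $8\log n$. Consider the family of pointwise medians of $M$ candidates, with the sum of the $M$ values of $\Lambda$ as length. It satisfies the summability assumption of Lemma 10. Let $\hat g_t$ be the estimator over this family that uses (11).

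By (17) and Chebyshev's inequality, $\tilde g(\mathbf z)$ misses $g_0(\mathbf z)$ by more than $t/4$ with probability at most $1/4$. By Hoeffding's inequality, the median of $M$ independent copies does so with probability at most $e^{-M/8}\le1/n$. Hence some member $\bar g$ of the family has
$$nP(|\bar g-g_0|>t/4)+\Lambda(\bar g)\le CK(t)\log n.$$
Lemma 10, integrated over $x$, now gives
$$E\,P(|\hat g_t-g_0|>2t)\le CK(t)\frac{\log n}n. \tag{18}$$

To define $\check g(\mathbf z)$, start from the estimator $\hat g(\mathbf z)$ of Theorem 8. Project it successively onto the intervals $[\hat g_t(\mathbf z)-2t,\hat g_t(\mathbf z)+2t]$, in increasing order of $t$, and finally onto $[-qL,qL]$. Projection onto an interval containing $g_0(\mathbf z)$ does not increase the error, and leaves an error no larger than the length of the interval.

If every interval contains $g_0(\mathbf z)$, the final error is at most $\min\{|\hat g(\mathbf z)-g_0(\mathbf z)|,4\}$. Otherwise, let $t$ be the largest scale that fails. All later intervals contain $g_0(\mathbf z)$ and the next has length at most $8t$, so the final error is at most $8t$. By (18),
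$$E\int\mathcal L_\alpha(\check g-g_0)\,dP\le16\,Ed^2(\hat g,g_0)+C\frac{\log n}n\sum_tt^\alpha K(t).$$
On each of the two ranges, $t^\alpha K(t)$ is a sum of powers of $t$. Checking the endpoints gives
$$t^\alpha K(t)\le C\{q^{1+1/(2r)}+q^{1+\alpha/2}\log p\}.$$
There are at most $C\log n$ scales, and $q^{1/(2r)}\le n^{1/(2r+1)}$ by assumption. Together with Theorem 8 this proves the upper bound.

*Lower bound.* Since $\mathcal L_\alpha\ge\mathcal L_0$, Theorem 8 gives the first term of $\Psi_\alpha$. For the second, let $D$ be the largest power of two not exceeding $q$. Put $B=\lfloor\log_2(p/q)\rfloor$ and $M=DB$, so that $M\asymp q\log p$. If $M<8$, the second term is $O(1/n)$ and is already covered. Assume $M\ge8$.

Let $H$ be a $D\times D$ Hadamard matrix. Label $D2^B\le p$ covariates by pairs $(j,\sigma)$, with $j\le D$ and $\sigma\in\{-1,1\}^B$, and set all others to $1/2$. With probability $1-\pi$, the labeled covariates also equal $1/2$. With probability $\pi$, draw $(i,s)$ uniformly from $\{1,\dots,D\}\times\{1,\dots,B\}$ and set
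$$z_{(j,\sigma)}=(1+H_{ij}\sigma_s)/2.$$

Let $\omega$ be a uniformly random $D\times B$ sign matrix with rows $\omega_j$, and put
$$g_\omega(\mathbf z)=\frac L2\sum_{j=1}^D\{2z_{(j,\omega_j)}-1\}\in\mathcal G_r(q,L).$$
This function vanishes at the common point and equals $(L/2)(H\omega)_{is}$ at the point $(i,s)$. The latter value has variance $L^2D/4$. With normal errors, the Gaussian maximum entropy inequality bounds the mutual information between $\omega$ and the sample by
$$\mathcal I\le\frac{n\pi}2\log(1+L^2D/4).$$
Take $\pi=c_0M/\{n\log(2q)\}$. For small $c_0$ we have $\pi\le1$ and $\mathcal I\le(M/8)\log2$.

Call a sign matrix $\omega$ *close* to $v\in\mathbb R^{D\times B}$ if all but at most $\eta M$ entries of $D^{-1/2}H\omega-v$ have absolute value at most $\eta$, where $\eta\le1/2$. We count the sign matrices close to a given $v$.

There are at most $(e/\eta)^{\eta M}$ exceptional sets. On each of them, the entries of $D^{-1/2}H\omega$ lie in a ball of radius $\sqrt M$. That ball is covered by $(3/\eta)^{\eta M}$ balls of radius $\eta\sqrt M$. Since $D^{-1/2}H$ is orthogonal, the exceptional set and the covering ball together locate $\omega$ within Euclidean distance $\eta\sqrt{2M}$. Two sign matrices with the same location differ in at most $2\eta^2M\le\eta M$ entries, so each location accounts for at most $(e/\eta)^{\eta M}$ of them. The total count is at most $(3e^2/\eta^3)^{\eta M}$, which is at most $2^{M/2}$ for a small absolute constant $\eta$.

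For any estimator, let $v$ be its values at the points $(i,s)$, divided by $L\sqrt D/2$. If $\omega$ were independent of the sample, it would be close to $v$ with probability at most $2^{-M/2}$. The data processing inequality therefore gives
$$\Pr(\omega\text{ is close to }v)\le\frac{\mathcal I+\log2}{(M/2)\log2}\le\frac12.$$
On the complementary event, the error exceeds $\eta L\sqrt D/2$ on a set of $P$-measure at least $\eta\pi$. Thus
$$R_\alpha\ge\frac{\eta\pi}2\,\mathcal L_\alpha(\eta L\sqrt D/2)\ge\frac{c\,q^{1+\alpha/2}\log p}{n\log(2q)}.$$
Since $q\le n$, this completes the proof. ■
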